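# REPLACING INNER ITERATIONS AND VARIABLE-STEP PRECONDITIONING BY A FIXED LINEAR PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable-step preconditioner applies given matrices to a residual and combines the results with scalars that depend on that residual. We determine how much this nonlinearity can gain over constant scalars in the worst case, for preconditioners that reduce every residual by a fixed factor $\rho<1$.

If the intermediate vectors depend continuously on the residual, the $d$ scalars can be frozen so that a correction of rank $d$ restores the factor $\rho$. It is restored exactly for bounded scalars, and arbitrarily closely otherwise. If the scalars are bounded but otherwise arbitrary, $O(\log n)$ frozen copies and a low-rank correction suffice for a system of order $n$. An example based on comparisons of norms shows that this overhead is optimal up to a factor $(\log\log n)^2$.

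For bounded scalars the correction can be eliminated. The resulting linear method uses only the original matrices. Its cost is polynomial in the original cost, in the logarithm of a bound for the matrices and scalars, and, in the discontinuous case, in $\log n$. No symmetry or commutativity is assumed. The results are existence theorems in exact arithmetic.

**Key words.** variable-step preconditioning, inner iterations, generalized conjugate gradient method, deflation, lower bounds

**AMS(MOS) subject classifications.** 65F08, 65F10, 68Q17

## 1. Introduction

Let $A$ be a real nonsingular matrix of order $n$, and let $X=\mathbb R^n$ carry an inner product. For the solution of $Ax=b$, Axelsson and Vassilevski [2] admit a nonlinear preconditioner $B[\cdot]$ in the generalized conjugate gradient (GCG) method. Typically it contains inner iterations. Under the hypotheses

$$(AB[v],v)\ge\delta_1\|v\|^2,\qquad \|AB[v]\|\le\delta_2\|v\|,\qquad\text{all }v, \tag{1.1}$$

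with $\delta_1>0$, they show that each outer step reduces the residual by the factor $\sqrt{1-(\delta_1/\delta_2)^2}$. We measure a preconditioner by its *contraction number*

$$\rho(B)=\sup_{\|v\|=1}\|v-AB[v]\|. \tag{1.2}$$

After $B$ is multiplied by $\delta_1/\delta_2^2$, (1.1) gives $\rho(B)\le\sqrt{1-(\delta_1/\delta_2)^2}$. Conversely, for positively homogeneous $B$, $\rho(B)<1$ implies (1.1).

One purpose of the nonlinearity in [2] is to dispense with parameter estimates. It is natural to ask whether it achieves more. Can a variable-step preconditioner do something that no linear method built from the same ingredients can do, however well that method is tuned?

To make the question precise, fix a list of matrices acting between finite-dimensional inner product spaces, one of which is $X$. The list contains $A$, and may contain blocks of $A$, smoothers, grid transfers and fixed preconditioners. A *procedure of length $m$* starts from $y_0=v$ and forms, for $k=1,\dots,m$, one of

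$$y_k=My_i,\qquad y_k=y_i+y_j,\qquad y_k=cy_i,\qquad y_k=\theta_k(v)y_i\qquad(i,j<k). \tag{1.3}$$

Its output is $B[v]=y_m\in X$. Here $M$ belongs to the list, only vectors in the same space are added, and $c$ is a constant. The *scalars* $\theta_k$ are arbitrary real functions on the unit sphere $\mathbb S$ of $X$, extended to be constant along rays. The work of computing them is not charged.

Let $d$ be the number of steps of the last kind, the *variable steps*. The procedure is *fixed* if $d=0$. It is *continuous* if every $y_k$ is a continuous function of $v$; the scalars themselves need not be continuous. Nested GCG iterations with fixed numbers of steps, satisfying (1.1) at each level, are continuous (Lemma 4.1). Procedures that branch on tests are in general not.

Replacing the scalars by constants $t\in\mathbb R^d$ gives a matrix $B_t$, a *frozen copy* of $B$. We put $E_t=I-AB_t$. When the scalars are bounded in modulus by $K$, we put

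$$\Theta=[-K,K]^d,\qquad \Lambda=\max\{2,\ \max_{t\in\Theta}\|E_t\|\}. \tag{1.4}$$

The existing theory of variable preconditioning bounds the outer iteration in terms of the quality of $B$. See Golub and Ye [8], Notay [17], Knyazev and Lashuk [15], Güttel and Nyman [12], and, for multilevel methods, [3].

The comparison with linear methods has been studied when the list consists of $A$ alone. Then $B$ is an inner GMRES iteration and its linear counterparts are polynomial preconditioners. At equal degree the two have the same worst case for one step and for normal matrices, by Greenbaum and Gurvits [9] and Joubert [14]. The equality conjectured in general by Greenbaum and Trefethen [10] fails, by Faber, Joubert, Knill, and Manteuffel [5] and Toh [19]; see also [6]. For the *exact* evaluation of a linear map, nonlinear arithmetic can be eliminated by the method of Strassen [18], but that method does not apply to an inequality such as (1.2). We know of no earlier comparison covering block or nested preconditioners, whose ingredients do not commute.

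In § 2 we prove that a continuous procedure with bounded scalars has a frozen copy $B_t$ and a correction $R$ of rank at most $d$ with

$$\|I-A(B_t+R)\|\le\rho(B).$$

Without continuity, but with bounded scalars and fixed $\rho(B)<1$, we need $O(\log n)$ frozen copies and a correction of rank $O(d\log(d\Lambda)\log n)$.

In § 3 the correction is eliminated, again for bounded scalars. The overhead is polynomial in $d$, $\log\Lambda$ and $1/(1-\rho(B))$, and also in $\log n$ if the procedure is discontinuous.

In § 4 we apply the results to the block preconditioner of [2]. We also show that neither the dependence on $\log\Lambda$ in § 3 nor the dependence on $\log n$ can be removed. In the second example a procedure of length $O(s)$ with $s$ comparisons cannot be matched by any continuous procedure of length $o(2^s)$ over the same list.

Several tools have earlier sources. For linear families, relatives of Lemma 2.2 are Agrachev's index condition for quadratic maps [1, Chap. 20] and the rank bound for locally linearly dependent operators [4]. The determinant method in Lemma 3.1 follows Hyvönen and Nevanlinna [13]. Lemma 3.2 uses Gurvits's capacity [11] and its multiplicativity [7]. The palindromes and the rank argument in Theorem 4.1 come from Nisan [16]. What we need from these sources is proved below.

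## 2. Freezing of the scalars with a correction of low rank

In this section and the next, coordinates are orthonormal. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, $\|\cdot\|_F$ is the Frobenius norm, and $\lg=\log_2$. Constants implied by $O(\cdot)$ are absolute.

Let $B'$ be a matrix, and let $\Pi$ be the orthogonal projector on the $r$ leading left singular vectors of $I-AB'$. Then

$$R=A^{-1}\Pi(I-AB')\quad\text{gives}\quad\|I-A(B'+R)\|=\sigma_{r+1}(I-AB'). \tag{2.1}$$

The matrix $R$ is stored in $2r$ vectors and applied by $r$ inner products and $r$ vector updates. It therefore suffices to bound a singular value. We first pass to continuous scalars.

LEMMA 2.1. *Let $B$ be a continuous procedure and $\varepsilon>0$. There is a continuous map $\tau:\mathbb S\to\mathbb R^d$ with $|\tau_k(v)|\le|\theta_k(v)|$ and $\|B_{\tau(v)}v-B[v]\|\le\varepsilon$ on $\mathbb S$.*

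*Proof.* We show by induction on $k$ that such scalars can reproduce $y_0,\dots,y_k$ uniformly to any accuracy $\varepsilon$. Only a variable step $y_k=\theta_ky_i$ needs an argument.

Where $y_i\ne0$, the function $\theta_k=(y_k,y_i)/\|y_i\|^2$ is continuous. Where $y_i=0$, also $y_k=0$. By compactness there is $\delta>0$ such that $\|y_i\|\le2\delta$ implies $\|y_k\|\le\varepsilon/2$.

Let $\varphi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\delta]$, and one on $[2\delta,\infty)$. Then $\tau_k=\theta_k\varphi(\|y_i\|)$ is continuous, hence bounded by some $C\ge1$, and $\|\tau_ky_i-y_k\|\le\varepsilon/2$. Apply the induction hypothesis with accuracy $\varepsilon/(2C)$. □

LEMMA 2.2. *Let $E_t$ be a matrix polynomial in $t\in\mathbb R^d$, let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\tau:\mathbb S\to\Theta$ be continuous. If $\|E_{\tau(v)}v\|\le\rho$ on $\mathbb S$, then $\sigma_{d+1}(E_t)\le\rho$ for some $t\in\Theta$.*

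*Proof.* Suppose not, and let $H(t)$ be the positive part of the symmetric matrix $E_t^TE_t-\rho^2I$. Taking the positive part is the Frobenius-norm projection on a convex cone, so $H$ is Lipschitz on $\Theta$. By compactness there is $\gamma>0$ such that every $H(t)$ has at least $d+1$ eigenvalues $\ge\gamma$.

Cover $\Theta$ by $O(h^{-d})$ balls of radius $h$ with centres $t_i\in\Theta$; in this proof the implied constants may depend on the data. If $\|g\|\le1$ and $H(t)g=0$ for some $t$, then $\|H(t_i)g\|=O(h)$ for some $i$. For each $i$ this confines $g$ to a set of volume $O(h^{d+1})$. The total volume is $O(h)$ for every $h$. Hence there is a vector $g$ with $H(t)g\ne0$ throughout $\Theta$.

The unit vector $v(t)=H(t)g/\|H(t)g\|$ is continuous in $t$. It lies in the range of $H(t)$, so $\|E_tv(t)\|>\rho$. By Brouwer's theorem the map $t\mapsto\tau(v(t))$ has a fixed point. At that point $\|E_tv(t)\|\le\rho$, a contradiction. □

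THEOREM 2.1. *Let $B$ be a continuous procedure with $d$ variable steps. For every $\varepsilon>0$ there are $t\in\mathbb R^d$ and a matrix $R$ of rank at most $d$ such that*

$$\|I-A(B_t+R)\|=\sigma_{d+1}(E_t)\le\rho(B)+\varepsilon .$$

*If the scalars are bounded by $K$, this holds with $\varepsilon=0$ and $t\in[-K,K]^d$.*

*Proof.* Use Lemma 2.1 with accuracy $\varepsilon/\|A\|$, then Lemma 2.2 on a cube containing the range of $\tau$, and then (2.1). For bounded scalars the cube can be taken to be $[-K,K]^d$, and compactness lets $\varepsilon\to0$. □

*Remark* 2.1. From now on we normalize to $\rho(B)\le1/16$. If only $\rho=\rho(B)<1$ is known, take $q=\lceil3/(1-\rho)\rceil$ steps of $x\leftarrow x+B[v-Ax]$ from $x=0$. This procedure has contraction number at most $e^{-3}<1/16$. It inherits continuity and the bound $K$, and $d,\Lambda$ are replaced by $qd$ and at most $\Lambda^q$.

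For discontinuous procedures a counting argument replaces the fixed point.

LEMMA 2.3. *Let $\mathcal N$ be a set of $N$ matrices with $\min_{E\in\mathcal N}\|Ev\|\le\|v\|/8$ for all $v$. For every square matrix $Z$ there is $E\in\mathcal N$ such that*

$$EZ=Z'+Z'',\qquad\|Z'\|_F\le\|Z\|_F/3,\qquad\operatorname{rank}Z''\le4\lg(2N).$$

*Proof.* Assume $Z\ne0$, put $a=\|Z\|_F^2/32$, and let $g$ be a standard Gaussian vector. With probability at least $1/2$ we have $\|Zg\|^2\le2\|Z\|_F^2$. Hence some $E\in\mathcal N$ satisfies $\|EZg\|^2\le a$ with probability at least $1/(2N)$.

Let $\sigma_i=\sigma_i(EZ)$ and $\beta=\ln(2N)/a$. Markov's inequality gives

$$\frac1{2N}\le e^{\beta a}\,\mathbb E\,e^{-\beta\|EZg\|^2}=2N\prod_i(1+2\beta\sigma_i^2)^{-1/2}.$$

Thus $\sum_i\lg(1+2\beta\sigma_i^2)\le4\lg(2N)$. At most $4\lg(2N)$ indices have $2\beta\sigma_i^2>1$. Let $Z''$ be the corresponding part of the singular value decomposition. Since $\lg(1+x)\ge x$ on $[0,1]$, the remaining $\sigma_i^2$ sum to at most $2a/\ln2<\|Z\|_F^2/9$. □

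THEOREM 2.2. *Let $B$ be any procedure with $d\ge1$ variable steps, scalars bounded by $K$, and $\rho(B)\le1/16$. Put $k=\lceil\log_3(16\sqrt n)\rceil$. There are $t_1,\dots,t_k\in\Theta$ such that*

$$\sigma_{r+1}(E_{t_k}\cdots E_{t_1})\le1/16,\qquad r=O(kd\lg(d\Lambda)).$$

*Thus $k$ iteration steps with frozen copies of $B$, together with a correction of rank $r$, form a linear preconditioner with contraction number at most $1/16$.*

*Proof.* The matrix $E_t$ is affine in each coordinate of $t$. Changing one coordinate by $hK$ within $\Theta$ therefore changes $E_t$ by at most $h\Lambda$. Consequently a grid of $N\le(17d\Lambda)^d$ points approximates every $E_t$, $t\in\Theta$, within $1/16$. The matrices at the grid points satisfy the hypothesis of Lemma 2.3.

Start from $Z_0=I$ and choose successively $E_{t_i}Z_{i-1}=Z_i+Z_i''$ as in that lemma. Then $E_{t_k}\cdots E_{t_1}-Z_k$ has rank at most $4k\lg(2N)$, and $\|Z_k\|_F\le3^{-k}\sqrt n\le1/16$. The last assertion follows from (2.1). □

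## 3. Elimination of the low-rank correction

The correction $R$ introduces vectors that are not among the given ingredients. We now construct a method from frozen copies alone. A polynomial in one frozen error matrix need not suffice, since § 2 does not exclude that this matrix has the eigenvalue $1$. The first lemma isolates the eigenvalues near $1$.

LEMMA 3.1. *Let $T$ be real, with $\|T\|\le\Lambda$ and $\sigma_{r+1}(T)\le1/16$, where $\Lambda\ge2$ and $r\ge1$. Put $\mu=r\lg\Lambda$. There is a real projector $P$ of rank $O(\mu)$ and norm at most $2^{O(\mu^2)}$ with the following property. For every $\eta\in(0,1)$ there is a real polynomial $g$ with*

$$g(1)=1,\qquad\deg g=O(\mu^2+\lg(1/\eta)),\qquad\|g(T)-P\|\le\eta .$$

*Proof.* Write $T=T_0+T_1$ with $\|T_0\|\le1/16$, $\|T_1\|\le\Lambda$ and $\operatorname{rank}T_1\le r$. For $|z|\ge1/8$ put

$$W(z)=(z-T)(z-T_0)^{-1}=I-T_1(z-T_0)^{-1},\qquad\Delta(z)=\det W(z).$$

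At most $r$ singular values of $W(z)$ exceed $1$, and none exceeds $1+16\Lambda$. With $M=(1+16\Lambda)^r$ it follows that

$$|\Delta(z)|\le M,\qquad\|\Delta(z)(z-T)^{-1}\|\le16M .$$

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $T$ of modulus at least $1/4$, with algebraic multiplicity. They are the zeros of $\Delta$ in that region. As $\Delta(\infty)=1$, Jensen's formula gives $p\le\lg M=O(\mu)$.

Put $\chi(z)=\prod_i(1-\lambda_i/z)$ and $u=\Delta/\chi$. Since $|\chi|\ge1$ on $|z|=1/8$, we have $|u|\le M$ for $|z|\ge1/8$. Moreover $u(\infty)=1$, and $u$ has no zeros in $|z|\ge1/4$. Harnack's inequality for $\ln(M/|u|)$, in the variable $1/z$, gives $|u|\ge M^{-6}$ for $|z|\ge1/3$. Hence

$$\|\chi(z)(z-T)^{-1}\|\le16M^7,\qquad|z|\ge1/3, \tag{3.1}$$

the singularities being removable.

Choose a circle $\mathcal C$ with centre $1$ and radius in $[1/8,1/4]$ whose distance from every $\lambda_i$ is at least $1/(16(p+1))$. On $\mathcal C$ we have $|\chi|\ge(20(p+1))^{-p}$. The spectral projector $P$ for the interior of $\mathcal C$ is real and has rank at most $p$. By (3.1),

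$$\|P\|\le M_1:=4M^7(20(p+1))^p=2^{O(\mu^2)} .$$

For $k\ge p$ consider the real polynomial $\psi(z)=z^k(z-1)\chi(z)$. Let $h$ be the sum of the principal parts of $1/\psi$ at its poles inside $\mathcal C$. Outside $\mathcal C$,

$$h(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{d\zeta}{\psi(\zeta)(z-\zeta)} .$$

Then $g=\psi h$ is a real polynomial of degree at most $k$. The polynomial $1-g$ vanishes at the zeros of $\psi$ inside $\mathcal C$, with their multiplicities. Thus $g(1)=1$ and $g(T)P=P$.

By (3.1), $g(z)(z-T)^{-1}$ is analytic in the part of $|z|\ge1/3$ outside $\mathcal C$. Therefore

$$g(T)-P=\frac1{2\pi i}\oint_{|z|=1/3}z^k(z-1)h(z)\,\chi(z)(z-T)^{-1}\,dz .$$

On this contour $|h|\le\frac{12}5(4/3)^k(20(p+1))^p$. Hence $\|g(T)-P\|\le5M_1(4/9)^k$, and it remains to choose $k$. □

On the range of $P$ we must pass from a hypothesis about single vectors to a statement about matrices. Treating basis vectors one after another is unsuitable, because each stage amplifies the errors left by the previous ones. The next lemma uses a determinant to treat them all at once. For a word $w=i_1\cdots i_k$ we write $G_w=G_{i_1}\cdots G_{i_k}$ and $|w|=k$.

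LEMMA 3.2. *Let $G_1,\dots,G_s$ be real matrices of order $D$ and norm at most $L$, such that for some $c>0$*

$$\max_i|(G_iv,v)|\ge c\|v\|^2,\qquad\text{all }v .$$

*Put $\kappa=(2\sqrt s\,L/c)^{D^2}$. For every $\ell\ge1$ there are at most $D^2$ words $w$, with $1\le|w|\le\ell$, and real numbers $a_w$, such that*

$$\sum_w|a_w|L^{|w|}\le\kappa,\qquad\Big\|I-\sum_wa_wG_w\Big\|\le2^{-\ell}\kappa .$$

*Proof.* For $Y$ of order $qD$ put $\Phi_q(Y)=\sum_i(I_q\otimes G_i)Y(I_q\otimes G_i)^T$. We claim that

$$\det\Phi_q(Y)\ge c^{2qD}\det Y\qquad\text{for }Y\succ0. \tag{3.2}$$

Let first $q=1$, and let $y_1\ge\dots\ge y_D$ be the eigenvalues of $Y$. If $u$ is a unit vector in the span of the first $j$ eigenvectors, then $Y\succeq y_juu^T$. Hence

$$(\Phi_1(Y)u,u)\ge y_j\sum_i(G_iu,u)^2\ge c^2y_j .$$

By the minimax principle the $j$th eigenvalue of $\Phi_1(Y)$ is at least $c^2y_j$, which proves (3.2) for $q=1$.

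For $q>1$ let $Y_1$ be the leading principal submatrix of order $(q-1)D$, and let $Y_2$ be its Schur complement in $Y$. Since $Y\succeq\operatorname{diag}(0,Y_2)$, we have $\Phi_q(Y)\succeq\operatorname{diag}(0,\Phi_1(Y_2))$. The Schur complement of the leading block $\Phi_{q-1}(Y_1)$ in $\Phi_q(Y)$ is therefore $\succeq\Phi_1(Y_2)$. Induction gives (3.2).

Now take $q=D$, $\xi=\operatorname{vec}I$ and $\xi_w=\operatorname{vec}G_w=(I_D\otimes G_w)\xi$. With $\omega=1/(4sL^2)$, the series

$$\Gamma_\varepsilon=\sum_{k\ge1}\omega^k\Phi_D^k(\xi\xi^T+\varepsilon I)$$

converges and satisfies $\Gamma_\varepsilon=\omega\Phi_D(\Gamma_\varepsilon+\xi\xi^T+\varepsilon I)$. For $\varepsilon>0$, (3.2) shows that $\Gamma_\varepsilon\succ0$ and

$$\det\Gamma_\varepsilon\ge\kappa^{-2}\det(\Gamma_\varepsilon+\xi\xi^T)=\kappa^{-2}(1+\xi^T\Gamma_\varepsilon^{-1}\xi)\det\Gamma_\varepsilon .$$

Hence $\xi\xi^T\preceq\kappa^2\Gamma_\varepsilon$. Letting $\varepsilon\to0$ gives

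$$\xi\xi^T\preceq\kappa^2\Gamma_0,\qquad\Gamma_0=\sum_{|w|\ge1}\omega^{|w|}\xi_w\xi_w^T .$$

It follows that $\xi=\Gamma_0y$ for some $y$ with $y^T\Gamma_0y\le\kappa^2$. The numbers $a_w=\omega^{|w|}\xi_w^Ty$ then satisfy $I=\sum_{|w|\ge1}a_wG_w$ and $\sum a_w^2\omega^{-|w|}\le\kappa^2$. By the Cauchy–Schwarz inequality, for every $\ell\ge0$,

$$\sum_{|w|>\ell}|a_w|L^{|w|}\le\kappa\Big(\sum_{k>\ell}4^{-k}\Big)^{1/2}\le2^{-\ell}\kappa .$$

Truncation at length $\ell$ gives both estimates. Among all representations of the truncated sum by words of lengths $1,\dots,\ell$, choose one that minimizes $\sum|a_w|L^{|w|}$ and, subject to this, has the fewest terms. Its matrices $G_w$ are linearly independent, so there are at most $D^2$ of them. □

LEMMA 3.3. *Let $\mathcal E$ be a compact set of real matrices of norm at most $\Lambda$, where $\Lambda\ge2$, with $\min_{E\in\mathcal E}\|Ev\|\le\|v\|/16$ for all $v$. Suppose that $\sigma_{r+1}(T)\le1/16$ for some $T\in\mathcal E$ and $r\ge1$, and put $\mu=r\lg\Lambda$. Then there is a real noncommutative polynomial in members of $\mathcal E$ that*

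(a) *has norm at most $1/2$;*

(b) *has the value $1$ when all these members are replaced by $1$;*

(c) *is applied to a vector by $O(\mu^{12})$ products with members of $\mathcal E$ and vector updates.*

*Proof.* Take $P$ from Lemma 3.1, with range $U$ of dimension $D=O(\mu)$. If $P=0$, the polynomial $g(T)$ with $\eta=1/2$ suffices. Otherwise $\|P\|\ge1$.

Choose $j=O(\mu^2)$ with $16^{-j}\|P\|\le1/2$, and let $\mathcal F$ be the set of products of $j$ members of $\mathcal E$. For $F\in\mathcal F$ let $G_F$ be the restriction of $P(I-F)$ to $U$. Its norm is at most $L=\|P\|(1+\Lambda^j)=2^{O(\mu^3)}$. For each $v\in U$ some $F$ has $\|Fv\|\le16^{-j}\|v\|$, and then $(G_Fv,v)\ge\|v\|^2/2$.

Among the $G_F$ choose a basis $G_i=G_{F_i}$, $1\le i\le s\le D^2$, of their span with maximal volume. By Cramer's rule every $G_F$ is a combination of the $G_i$ with coefficients in $[-1,1]$. Lemma 3.2 therefore applies with $c=1/(2s)$, and $\lg\kappa=O(\mu^5)$.

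Take $\ell=\lceil\lg(4\kappa\|P\|)\rceil=O(\mu^5)$, and with the resulting words put

$$\mathcal R(Z)=\Big(I-\sum_{w=i_1\cdots i_k}a_w\,Z(I-F_{i_1})\cdots Z(I-F_{i_k})\Big)Z .$$

Then $\mathcal R(P)=(I-\sum a_wG_w)P$ has norm at most $1/4$. Each term contains at most $\ell+1$ factors $Z$. So if $\|Z-P\|\le\eta\le1/(\ell+1)$, then

$$\|\mathcal R(Z)-\mathcal R(P)\|\le\big((1+\eta)^{\ell+1}-1\big)(1+\kappa)\|P\|\le2(\ell+1)\eta(1+\kappa)\|P\| .$$

Choose $\eta$ so that the last expression equals $1/4$, and take $Z=g(T)$ from Lemma 3.1. Its degree is $O(\mu^5)$. The polynomial $\mathcal R(g(T))$ satisfies (a). It satisfies (b) because $g(1)=1$ and all words are nonempty. Its application takes at most $(D^2\ell+1)(\deg g+j)=O(\mu^{12})$ products, with a proportional number of updates. □

THEOREM 3.1. *Let $B$ be a procedure with $d\ge1$ variable steps, scalars bounded by $K$, and $\rho(B)\le1/16$. There is a fixed procedure $\hat B$ over the same list with $\|I-A\hat B\|\le1/2$. It consists of $N$ calls of frozen copies of $B$, and $O(N)$ products with $A$ and vector updates, where*

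$$N=O\big((d\lg\Lambda)^{12}\big)\quad\text{if $B$ is continuous},$$

$$N=O\big((d\lg(d\Lambda)\lg\Lambda)^{12}\lg^{25}(2n)\big)\quad\text{in general}.$$

*Proof.* In the continuous case apply Lemma 3.3 to $\{E_t:t\in\Theta\}$, with $r=d$ from Theorem 2.1. In general apply it to the products of $k$ such matrices, with $k$ and $r$ from Theorem 2.2 and with $\Lambda^k$ in place of $\Lambda$.

While the polynomial is applied to $v$, keep each intermediate vector in the form $z=\alpha v-Ax$, where $\alpha$ is a constant and $x$ is a computed vector. Multiplication by $E_t$ replaces $x$ by $x+B_tz$ and leaves $\alpha$ unchanged. Linear combinations act on $\alpha$ and $x$ linearly. By Lemma 3.3(b) the final $\alpha$ is $1$, so the final $x$ defines $\hat Bv$. □

COROLLARY 3.1. *Let $B$ be a procedure of length $m$ with $\rho=\rho(B)<1$. Let the norms of the matrices in the list, the constants and the scalars all be bounded by $K\ge2$. Then a fixed procedure over the same list attains contraction number at most $1/2$ with length polynomial in $m$, $\lg K$, $1/(1-\rho)$ and $\lg n$. If $B$ is continuous, the bound is independent of $n$.*

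*Proof.* We have $d\le m$ and $\Lambda\le1+K^{m+1}$. Use Remark 2.1 and Theorem 3.1. □

## 4. Applications to inner-outer iterations, and two problems for which an overhead is necessary

PROBLEM 4.1. *Replace a preconditioner containing inner GCG iterations by a matrix.*

Up to the sign convention, Algorithm 1 of [2] for $Ax=v$, with $x_0=0$, reads

$$r_j=v-Ax_j,\qquad p_j=B[r_j]-\sum_{i<j}\beta_{ji}p_i,\qquad x_{j+1}=x_j+\alpha_jp_j,$$

where $\beta_{ji}=(AB[r_j],Ap_i)/\|Ap_i\|^2$ and $\alpha_j=(r_j,Ap_j)/\|Ap_j\|^2$. A quotient with zero denominator is set to zero.

LEMMA 4.1. *Let $B$ be a continuous procedure satisfying (1.1), with $d$ variable steps and scalars bounded by $K$. Then $v\mapsto x_\nu$ is a continuous procedure with $\nu d+\nu(\nu+1)/2$ variable steps and scalars bounded by $\max\{K,1/\delta_1,\delta_2/\delta_1\}$.*

*Proof.* The vectors $Ap_i$ are mutually orthogonal, $r_j\perp Ap_i$ for $i<j$, and the residual norms do not increase. Hence $(r_j,Ap_j)=(r_j,AB[r_j])$, and

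$$\delta_1\|r_j\|\le\|Ap_j\|\le\delta_2\|r_j\| .$$

This gives $|\alpha_j|\le1/\delta_1$ and $|\beta_{ji}|\le\delta_2/\delta_1$. Inductively, each of these scalars is continuous wherever the vector it multiplies is nonzero. As the scalar is bounded, the product is continuous everywhere. □

The lemma can be applied repeatedly to nested iterations. In particular, the block preconditioner in [2, Algorithm 4] consists of two solves with $A_{11}$ and one with a Schur complement, for which a fixed approximation may be used as in [2, (4.9)]. Theorem 2.1 gives the following result.

COROLLARY 4.1. *Let each of these three solves consist of $\nu$ GCG steps, with a fixed preconditioner satisfying (1.1) for the inner system. Let the resulting $B$ satisfy (1.1). Then a scaled frozen copy of $B$, plus a correction of rank at most $3\nu(\nu+1)/2$, is a matrix $\hat B$ with*

$$\|I-A\hat B\|\le\sqrt{1-(\delta_1/\delta_2)^2}.$$

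Thus a stationary linear iteration attains the rate proved in [2]. The rank is independent of the mesh whenever $\nu$ is. For blocks of comparable size, the correction costs about as much as the inner products that it replaces.

*Remark* 4.1. Let $A$ be symmetric positive definite and $\|v\|^2=v^TA^{-1}v$. Let $B$ be continuous with bounded scalars and $\rho=\rho(B)<1$. Theorem 2.1 gives $\hat B=B_t+R$ with $\|I-A^{1/2}\hat BA^{1/2}\|_2\le\rho$. Hence $(\hat B+\hat B^T)/2$ is a symmetric positive definite preconditioner with condition number at most $(1+\rho)/(1-\rho)$. Its application requires the transposes of the matrices in the list. The ordinary conjugate gradient method then has the square-root rate, which a condition number bound alone does not secure for variable preconditioners [15].

*Remark* 4.2. Let $p$ range over real polynomials of degree at most $\nu$ with $p(0)=1$. Worst-case GMRES satisfies

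$$\inf_p\sigma_{\nu+1}(p(A))\le\max_{\|v\|=1}\min_p\|p(A)v\|\le\min_p\sigma_1(p(A)).$$

Indeed, the middle value plus $\varepsilon$ is achieved by a constant $p$ near each $v$. Since $\|p(A)v\|$ is convex in $p$, a partition of unity gives a continuous choice, and Lemma 2.2 applies. So the equality conjectured in [10] can fail only through $\nu$ exceptional singular values.

PROBLEM 4.2. *Show that, without a correction, two continuous variable steps can be worth arbitrarily many fixed ones.*

As in Toh's example [19], a large coupling will be cancelled in a way that depends on the vector. Fix $k\ge1$ and $0<\varepsilon<1$, and put $\gamma=k\varepsilon^{-k}$. For $v=(x_1,\dots,x_k,y)\in(\mathbb R^2)^{k+1}$ define

$$Tv=(\varepsilon x_2,\dots,\varepsilon x_k,0,\gamma x_1),\qquad S_iv=(0,\dots,0,\gamma Q_ix_1),$$

$$Q_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Q_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

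The list consists of $A=I-T$, $S_1$ and $S_2$. Let

$$B[v]=v+\theta_1S_1v+\theta_2S_2v,$$

where $\theta_1Q_1+\theta_2Q_2$ is the reflection fixing $x_1$, and $\theta_1=\theta_2=0$ if $x_1=0$. This procedure is continuous, with $d=2$, $K=1$ and $\Lambda\le3\gamma$. Since $v-AB[v]=(\varepsilon x_2,\dots,\varepsilon x_k,0,0)$, we have $\rho(B)\le\varepsilon$.

Let $\hat B$ be a fixed procedure with fewer than $k$ products with $A$. Because $TS_i=S_iS_j=0$,

$$E=I-A\hat B=f(T)+S_1g_1(T)+S_2g_2(T),\qquad f(z)=\sum_{j=0}^kf_jz^j,\quad f(1)=1,$$

with polynomials $g_1,g_2$. The block of $E$ from $y$ to $y$ is $f_0I$. Since the $Q_i$ have trace zero, the block from $x_j$ to $y$ has trace $2\gamma\varepsilon^{j-1}f_j$. Hence $|f_0|\le\|E\|$ and $|f_j|\le\varepsilon\|E\|/k$ for $j\ge1$. Summation gives

$$\|I-A\hat B\|\ge1/(1+\varepsilon).$$

For $\varepsilon=1/16$ we have $\lg\Lambda=O(k)$. The number $N$ in Theorem 3.1 must therefore grow at least in proportion to $\lg\Lambda$, even for $d=2$.

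PROBLEM 4.3. *Show that branching on tests can be stronger than every continuous choice of scalars.*

Fix $s\ge1$ and $0<\varepsilon<1$. Let $V$ have an orthonormal basis $e_\alpha$ indexed by the binary strings of length at most $2s2^s$, including the empty string $\emptyset$. For $b\in\{0,1\}$ let $D_be_{b\alpha}=e_\alpha$, and let $D_b$ annihilate the other basis vectors. Then

$$\|D_0y\|^2+\|D_1y\|^2\le\|y\|^2. \tag{4.1}$$

Put $p=2^s+1$, $X=V\otimes\mathbb R^p\otimes V$ and $A=I\otimes C\otimes I$, where $C$ is the cyclic shift. Let $D_b$ act on the first factor of $X$. The last factor only provides multiplicity. We have $\dim V\ge n^{1/3}$ and $2^s\le\lg n\le6s2^s$.

Introduce distinct auxiliary spaces

$$Z_i=\big(X\otimes(\mathbb R^2)^{\otimes\min(i,2s-i)}\big)\oplus X,\qquad0\le i\le2s,$$

and let $u_0,u_1$ be the standard basis of $\mathbb R^2$. The list consists of $A$, the maps

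$$J:X\to Z_0,\quad Jv=(v,\varepsilon v),\qquad H:Z_{2s}\to X,\quad H(x,y)=A^{-1}(x+y),$$

and the maps $M_{i,b}:Z_{i-1}\to Z_i$ given by

$$M_{i,b}(x,y)=\begin{cases}(x\otimes u_b,\ \sqrt2\,D_by),&i\le s,\\ ((I\otimes u_b^T)x,\ D_by),&i>s.\end{cases}$$

All these matrices have norm at most $\sqrt2$.

For $w=b_1\cdots b_{2s}$ we call $B_w=HM_{2s,b_{2s}}\cdots M_{1,b_1}J$ a *pass*. Let $\chi_w$ be $1$ if $w$ is a palindrome and $0$ otherwise. Then

$$AB_w=\chi_wI+\lambda D_w,\qquad\lambda=\varepsilon2^{s/2},\qquad D_w=D_{b_{2s}}\cdots D_{b_1}. \tag{4.2}$$

THEOREM 4.1. *Over this list the following statements hold.*

(a) *There is a procedure of length $10s+2$ with contraction number at most $\varepsilon$. Its scalars are $0$ or $1$ and are determined by $s$ comparisons of norms.*

(b) *Every continuous procedure $B$ of length $m$, whatever the size of its scalars, has*

$$\rho(B)^2\ge1-\frac m{\varepsilon^22^s}.$$

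(c) *The same lower bound holds for a fixed procedure of length $m$ plus any correction of rank less than $n^{1/3}$.*

*Proof.* For (a), start from $z=Jv$. For $i\le s$ compute $M_{i,0}z$ and $M_{i,1}z$, keep one of smaller norm, and call its index $b_i$. The first components of the two vectors have equal norm. By (4.1), the norm of the second component therefore does not increase. For $i>s$ take $b_i=b_{2s+1-i}$; again that norm does not increase. Finally apply $H$. The word $w$ is a palindrome, so $v-AB[v]$ is minus the final second component, whose norm is at most $\varepsilon\|v\|$.

For (b) and (c) we may assume $m<\lambda^2<2^s$. Consider first a fixed procedure $B$. Its matrix is a sum over the directed paths from $y_0$ to $y_m$ in the graph of the computation. Each path contributes the product of the constants and matrices on it. These matrices group into factors $A$ and complete passes.

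All passes commute with $A$. After complexification, $E=I-AB$ splits into blocks indexed by the $p$th roots of unity $\zeta$, each repeated $\dim V$ times. In such a block $A=\zeta$. Substitute $\zeta^{-1}(\chi_w+N_w)$ for each pass $B_w$, with noncommuting variables $N_w$. Then $E$ becomes a polynomial

$$F=\sum_{k=0}^m\ \sum_{\alpha=w_1\cdots w_k}F_k(\alpha)\,N_{w_k}\cdots N_{w_1}.$$

By (4.2), the block of $E$ is the value of $F$ at $N_w=\lambda D_w$. Its entry in row $\emptyset$ and column $\alpha$ is $\lambda^kF_k(\alpha)$. Writing $\|F_k\|$ for the Euclidean norm of the array $F_k$, we obtain

$$\sum_k\lambda^{2k}\|F_k\|^2\le\|E\|^2. \tag{4.3}$$

At $N_w=-\chi_w$ only the paths without passes survive. The value of $F$ is then $1-\zeta q(\zeta)$ for a polynomial $q$ of degree at most $m$. Its mean over $\zeta$ is $1$, since $m+1<p$. We may therefore fix $\zeta$ so that

$$1\le\sum_k|\tau_k|,\qquad\tau_k=\sum_{w_1,\dots,w_k}\chi_{w_1}\cdots\chi_{w_k}F_k(w_1\cdots w_k). \tag{4.4}$$

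Cut $\alpha=\beta\gamma$ in the middle of its $i$th word. We claim that the matrix $[F_k(\beta\gamma)]_{\beta,\gamma}$ has rank at most $m$. The coefficient $F_k(\alpha)$ is a sum over paths with $k$ marked passes that spell $\alpha$, each unmarked pass contributing its factor $\chi_w$. The $i$th marked pass goes through exactly one step that applies $M_{s,0}$ or $M_{s,1}$. Every unmarked pass lies wholly before or wholly after that step. For a fixed step, the sum is thus a function of $\beta$ times a function of $\gamma$. There are at most $m$ steps, which proves the claim.

Using the cut in the first word, write $F_k(a\gamma)=\sum_{j\le m}f_j(a)h_j(\gamma)$, where $|a|=s$ and the (at most $m$) functions $f_j$ are orthonormal. Let $\bar a$ denote the reversal of $a$. The array $F'(\gamma')=\sum_aF_k(a\bar a\gamma')$ satisfies

$$\|F'\|\le\sum_j\|h_j\|\le\sqrt m\,\|F_k\| .$$

It inherits the rank bound at the remaining cuts. Repeating the contraction $k$ times gives $|\tau_k|\le m^{k/2}\|F_k\|$. Now (4.3), (4.4) and the Cauchy–Schwarz inequality give

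$$1\le\|E\|^2\sum_{k\ge0}(m/\lambda^2)^k,\qquad\text{that is,}\qquad\|E\|^2\ge1-m/\lambda^2 .$$

By the multiplicity of the blocks, $\sigma_{r+1}(E)=\|E\|$ for every $r<\dim V$. This proves (c). A continuous procedure of length $m$ has $d\le m<\dim V$, and its frozen copies have length $m$. Theorem 2.1 therefore gives (b). □

*Remark* 4.3. Take $\varepsilon=1/16$. A fixed procedure with contraction number at most $1/2$, even after a correction of rank below $n^{1/3}$, is longer than the procedure in (a) by a factor of at least

$$c\,2^s/s\ge c'\,\frac{\lg n}{(\lg\lg n)^2},$$

with absolute constants $c,c'>0$. Here $d$ and $\lg\Lambda$ are $O(s)$, so the correction in Theorem 2.2 has rank polylogarithmic in $n$. The overhead $O(\lg n)$ in that theorem is thus optimal up to the factor $(\lg\lg n)^2$.

## 5. Conclusion

Within the model (1.3), and for bounded scalars, every variable-step preconditioner with contraction number below one has a linear substitute. For continuous procedures, one frozen copy and a correction of rank $d$ give the same contraction number. Branching can gain a further factor that is essentially logarithmic in the dimension, and no more when low-rank corrections are admitted. Without corrections, the gain remains polynomial in the quantities of Corollary 3.1.

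The proofs do not provide an efficient way to find the frozen scalars, and they do not address rounding errors. The exponents in Theorem 3.1 are not claimed to be sharp. For recursive multilevel cycles [3], $d$ grows with the number of levels, so a correction on the finest grid is not of optimal order. Whether it can be distributed over the levels without loss remains open.
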